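# BOUNDED REGRET FROM FINITE FORECASTS IN UNDISCOUNTED NONHOMOGENEOUS MARKOV DECISION PROCESSES WITH BOUNDED RELATIVE VALUES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study undiscounted infinite horizon Markov decision processes with $s$ states, finitely many decisions and arbitrarily time-varying data. Before each decision the planner may consult a finite forecast of any length. The goal is bounded regret: over every horizon, the expected reward should be within a constant of the optimum for that horizon. Our one assumption is that relative values are bounded. We construct $s$ rolling horizon rules such that, on every problem satisfying this assumption, at least one of them reaches a decision in every period and has bounded regret. No ergodicity, monotonicity, uniqueness or well-posedness is needed. The proof shows that the bounded solutions of the optimality equations are isometric to a convex set of dimension at most $s$, and this dimension identifies the rule to use. Fewer than $s$ rules do not suffice, and the best success probability that a randomized rule can guarantee is exactly $1/s$. If relative values are allowed to grow, however slowly, then no countable family of rules suffices, even for three-state problems in which bounded regret is attainable. We apply the results to equipment replacement.

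*Mathematics Subject Classification.* Primary 90C40. Secondary 90C39, 47H09.

*Key words and phrases.* Nonhomogeneous Markov decision process, rolling horizon, well-posedness, bounded regret, optimality equations.

## 1. Introduction and Preliminaries

A nonhomogeneous Markov decision process (MDP) is specified by infinitely many data, but each decision must be based on finitely many. Cheevaprawatdomrong, Schochetman, Smith and Garcia (2007) call a discounted problem *well-posed* if some finite forecast determines an optimal first policy. They solve every well-posed problem in a monotone class, and they exhibit a problem that is not well-posed. This leaves open what a planner can achieve on problems that are not well-posed, and how much information about the distant future is missing.

With discounting, the economic stakes are small, since long forecasts make the total loss as small as desired. Without discounting, the loss can be infinite. The example below shows that, even with two states, every rolling horizon rule either stalls or falls arbitrarily far behind the optimum on some forecast.

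In this paper we show that the missing information is one integer between $1$ and the number of states $s$. We consider undiscounted problems with finite state and decision sets, and assume *bounded relative values*: the advantage of starting in one state rather than another is bounded over all starting periods and horizons. A rule *succeeds* if it reaches a decision in every period and its shortfall from the $N$-horizon optimum is bounded in $N$. We prove the following.

1. Under this assumption, the bounded solutions of the optimality equations are isometric to a convex set of some dimension $r\le s$ (Theorem 3.1).
2. There are explicit rules $\mathcal A_1,\dots,\mathcal A_s$ such that $\mathcal A_r$ succeeds on every such problem of dimension $r$ (Theorem 5.1).
3. No $s-1$ rules cover all such problems, and no randomized rule succeeds on all of them with probability above $1/s$ (Theorem 6.1).
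4. If the bound on relative values is replaced by any divergent bound, countably many rules are not enough, even with three states and even when a strategy of bounded regret exists (Theorem 6.2).

The dimension cannot be read from a finite forecast, and a rule run with the wrong dimension may stall. We give no bound on the length of the forecasts used.

Earlier methods for discovering forecast horizons in MDPs rely on a condition that erases the influence of salvage values. This is discounting in Bès and Lasserre (1986) and in Cheevaprawatdomrong et al. (2007). It is discounting or an ergodicity condition in Hopp, Bean and Smith (1987) and in Bean, Hopp and Duenyas (1992). Relative values are then unique, which corresponds to $r=1$. Lortz et al. (2015) characterize the problems whose first optimal decision can be finitely detected. Another line of work, including Schochetman and Smith (1998) and Wachs, Schochetman and Smith (2011), seeks average optimality, which tolerates regret $o(N)$. Under our assumption that goal is reached by solving consecutive blocks of growing length, at a bounded loss per block. Bounded regret is the stronger requirement, analogous to the "good" programs of Gale (1967).

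Several ideas come from elsewhere. For homogeneous data, the solution set of the optimality equations was described by Schweitzer and Federgruen (1978) and Akian and Gaubert (2003). For uncontrolled nonhomogeneous chains, the corresponding structure goes back to Blackwell (1945). Theorem 3.1 treats control and nonhomogeneity together, by combining Blackwell's passage to an idempotent limit with the maximum principle of Akian and Gaubert. Ziegler (2012) studies integers, such as the rank of a matrix, whose knowledge makes a discontinuous problem computable. The link between teams of $s$ procedures and success probability $1/s$ is due to Pitt (1989), in inductive inference. Theorem 6.2 uses the movable marker method of computability theory (Soare (1987)).

Section 2 sets up the model. Section 3 describes the bounded solutions, and section 4 shows how finitely many rational numbers isolate one of them. Section 5 gives the rules, and section 6 shows that they cannot be improved in the two senses above. Section 7 returns to the following example.

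### An Equipment Replacement Problem which No Single Rule Solves

A firm needs a machine in every period. A machine lasts two periods, may be replaced early, and costs $c_n$ if bought in period $n$. Suppose prices come in cycles of the form $0,1,2,2,\dots,2$. It is optimal to take each free machine. Buying again in the next period, at price $1$, saves one unit if the cycle has odd length and wastes one unit if it has even length.

Given any rule, extend the current cycle with prices of $2$ until the rule has made its decisions through the period with price $1$. If it never does, it has stalled. Otherwise, end the cycle with the parity that makes its decision wrong, and begin another. The rule loses at least one unit in every cycle.

## 2. Problem Formulation and Assumptions

Let $S$ be a set of $s$ states, let $D_i$ be the finite non-empty set of decisions in state $i$, and let $D=\prod_i D_i$ be the set of policies. A *forecast* $\phi=(\phi_n)_{n\ge1}$ gives, for each period $n$, transition probabilities $p_n(i,j;k)$ and rewards $\rho_n(i,k)$. Write $P_n(d)$ and $\rho_n(d)$ for the transition matrix and reward vector of policy $d$. For a strategy $\pi=(\pi_n)\in D^\infty$, put

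$$Q_n(\pi)=P_1(\pi_1)\cdots P_{n-1}(\pi_{n-1}),\qquad R_N(\pi)=\sum_{n=1}^N Q_n(\pi)\rho_n(\pi_n).$$

Inequalities between vectors are component-wise, and a scalar added to a vector is added to each component. We write $\|x\|$ for the supremum norm and $\operatorname{sp}(x)=\max x-\min x$. Define

$$T_nx=\max_{d\in D}\,[\rho_n(d)+P_n(d)x],\qquad v_n^N=T_n\cdots T_N0 .$$

Thus $v_n^N$ is the optimal value for periods $n$ through $N$. The *regret* of $\pi$ is

$$\operatorname{Reg}(\pi)=\sup_N\|v_1^N-R_N(\pi)\|.$$

**Assumption 1.** Relative values are bounded, that is, $C(\phi)\equiv\sup_{n\le N}\operatorname{sp}(v_n^N)<\infty$.

Our rules do not need to know $C(\phi)$. The assumption holds, for example, if rewards are bounded and, in each period, the same transition laws are available in every state. Section 7 gives another sufficient condition.

**Definition (rule).** A *rule* is a partial function that assigns policies to pairs $(m;\phi_1,\dots,\phi_N)$ with $N\ge m$. On forecast $\phi$, it *commits* in period $m$ to the policy assigned at the least $N$ for which one is assigned, if there is such an $N$. It *succeeds* on $\phi$ if it commits in every period and the resulting strategy has finite regret.

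Call a real or vector valued function $f$ on a Euclidean space *regular* if it is monotone, its components are convex, and $f(x+a)=f(x)+a$ for scalars $a$. Each $T_n$ is regular. Compositions and pointwise limits of regular functions are regular. A regular function satisfies

$$\min(x-y)\le f(x)-f(y)\le\max(x-y),\tag{1}$$

so it is nonexpansive. Every subgradient of a real valued regular function is a probability vector.

**Definition (bounded solution).** A *solution* is a sequence $u=(u_n)_{n\geq 1}$ in $\mathbb R^S$ satisfying the optimality equations $u_n=T_nu_{n+1}$ for all $n$. It is *bounded* if $\sup_n\operatorname{sp}(u_n)<\infty$. Let $\mathcal U$ denote the set of bounded solutions.

**2.1 Lemma.** *Assumption 1 holds if and only if $\mathcal U\neq\emptyset$. In that case there is a solution $u^*$ with $\operatorname{sp}(u_n^*)\le C(\phi)$ for all $n$.*

**Proof.** Suppose Assumption 1 holds. By (1), for $1<n\le N$ the number $v_1^N(i)-v_1^{n-1}(i)$ lies between $\min v_n^N$ and $\max v_n^N$. Hence, for fixed $n$ and $i$, the vectors $v_n^N-v_1^N(i)$ are bounded in $N$. A diagonal subsequence converges for every $n$, and its limit is the required $u^*$.

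Conversely, if $u$ is a solution, then (1) gives

$$\min u_{N+1}\le u_n-v_n^N\le\max u_{N+1}.\tag{2}$$

Therefore $\operatorname{sp}(v_n^N)\le\operatorname{sp}(u_n)+\operatorname{sp}(u_{N+1})$. $\square$

The *gap* of $\pi$ in period $n$, relative to a solution $u$, is the non-negative vector

$$\gamma_n=u_n-\rho_n(\pi_n)-P_n(\pi_n)u_{n+1}.$$

**2.2 Lemma.** *Let $u\in\mathcal U$ and $\Gamma_N=\sum_{n\le N}Q_n(\pi)\gamma_n$. Then*

$$\|v_1^N-R_N(\pi)-\Gamma_N\|\le\operatorname{sp}(u_{N+1}).$$

*In particular, $\pi$ has finite regret if and only if its expected gaps are summable from every initial state.*

**Proof.** Telescoping gives $R_N(\pi)+\Gamma_N=u_1-Q_{N+1}(\pi)u_{N+1}$. Now apply (2) with $n=1$. $\square$

So it is enough to follow one bounded solution with summable errors. The difficulty is that there may be many solutions, and a candidate consistent with a long forecast may be ruled out by a longer one.

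## 3. The Structure of Bounded Solutions

Fix $u^*$ as in Lemma 2.1.

**3.1 Theorem.** *Suppose Assumption 1 holds. There are a non-empty set $I\subseteq S$, a convex set $K\subseteq\mathbb R^I$ with non-empty interior, and a bijection $U:K\to\mathcal U$ with the following properties.*

(i) *The set $K$ contains $0$ and is invariant under adding scalars, with $U(0)=u^*$ and $U(c+a)=U(c)+a$. Moreover, $c\le c'$ if and only if $U(c)\le U(c')$. Consequently,*
$$\sup_n\|U(c)_n-U(c')_n\|=\|c-c'\|.$$

(ii) *For each $n$ and $i$, the function $c\mapsto U(c)_n(i)$ extends to a regular function on $\mathbb R^I$.*

(iii) *Along some sequence of periods $n\to\infty$, we have $U(c)_n(j)-u_n^*(j)\to c_j$ for all $j\in I$, uniformly on bounded subsets of $K$.*

**Proof.** *Step 1: an idempotent limit.* For $n\le N$ define

$$H_n^N(x)=T_n\cdots T_{N-1}(u_N^*+x)-u_n^* .$$

These maps are regular and fix $0$. By the Arzelà–Ascoli theorem and a diagonal argument, there are $N_k\to\infty$ such that $H_n^{N_k}\to H_n$ locally uniformly for every $n$. Passing to a further subsequence, we may assume that $H_{N_k}\to G$ locally uniformly. All these limits are regular and fix $0$.

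For $n\le m$ we have $H_n=H_n^m\circ H_m$. Letting $m=N_k\to\infty$ gives $H_n=H_n\circ G$. Letting $n=N_k\to\infty$ in this identity gives $G=G\circ G$. Let $Y$ be the set of fixed points of $G$, which is also its range.

For $y\in Y$, the sequence $(u_n^*+H_n(y))_n$ is a solution, and it is bounded because $\|H_n(y)\|\le\|y\|$.

Conversely, let $u\in\mathcal U$ and $h_n=u_n-u_n^*$. By (1), $\min h_n\le\min h_1$ and $\max h_n\geq\max h_1$. Since the spans of the $h_n$ are bounded, so are their norms. Let $x$ be a limit point of $(h_{N_k})$. From $h_n=H_n^{N_k}(h_{N_k})$ we obtain $h_n=H_n(x)=H_n(Gx)$.

Finally, $H_{N_k}(y)\to y$ for $y\in Y$. Thus $y\mapsto(u_n^*+H_n(y))_n$ is a bijection of $Y$ onto $\mathcal U$ that preserves order in both directions.

*Step 2: a maximum principle.* The set $Z=\{z:Gz\le z\}$ contains $Y$, is convex, and is closed under component-wise minima. Put

$$I_0=\{i\in S:(Gz)(i)=z(i)\text{ for all }z\in Z\}.$$

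We claim that $J=I_0$ has the following property:

$$\text{if } y,y'\in Y \text{ and } y\le y' \text{ on } J,\text{ then } y\le y'.\tag{3}$$

Let $P$ be a stochastic matrix whose rows are subgradients of the components of $G$ at $y$. Then $Gz\ge y+P(z-y)$ for all $z$. Let $P^\infty$ be the Cesàro limit of the powers of $P$, so that $P^\infty P=P^\infty$. For $z\in Z$,

$$0\le z-Gz\le(z-y)-P(z-y),$$

and hence $P^\infty(z-Gz)=0$. It follows that the columns of $P^\infty$ outside $I_0$ vanish. Taking $z=y'$ gives $y'-y\ge P(y'-y)$. Iterating and averaging, we obtain $y'-y\ge P^\infty(y'-y)\ge0$, as claimed.

*Step 3: the parameter set.* Let $I$ be a minimal subset of $I_0$ with property (3). It is non-empty because $Y$ contains all constant vectors. Let $K$ be the set of restrictions to $I$ of members of $Z$. Then $K$ is convex, contains $0$, and is closed under minima and under adding scalars.

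Each $z\in Z$ agrees on $I$ with $Gz\in Y$. By (3), each $c\in K$ is therefore the restriction of exactly one $y(c)\in Y$, and $c\mapsto y(c)$ preserves order in both directions. Define

$$U(c)_n=u_n^*+H_n(y(c)).$$

Parts (i) and (iii) now follow from Step 1.

Let $j\in I$. By minimality, there are $c,c'\in K$ with $c\le c'$ on $I\setminus\{j\}$ and $c_j>c'_j$. The points $c$ and $\min(c,c')$ of $K$ differ in coordinate $j$ alone. Hence the affine hull of $K$ is $\mathbb R^I$, and $K$ has non-empty interior.

*Step 4: regularity.* For $0\le\theta\le1$, the vector $z=\theta y(c)+(1-\theta)y(c')$ lies in $Z$. Therefore

$$y(\theta c+(1-\theta)c')=Gz\le z.$$

It follows that $f(c)=U(c)_n(i)$ is convex on $K$. It is also monotone and commutes with adding scalars. The formula

$$\bar f(x)=\inf\{f(c):c\in K,\ c\ge x\}$$

defines a number between $f(0)+\min x$ and $f(0)+\max x$. The function $\bar f$ is regular and agrees with $f$ on $K$. This proves (ii). $\square$

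**Definition (dimension).** The *dimension* of $\phi$ is $r(\phi)=|I|\in\{1,\dots,s\}$.

By part (i), this is the Hausdorff dimension of $\mathcal U$ in the supremum metric, so it does not depend on the choices made in the proof. We have $r(\phi)=1$ exactly when the bounded solution is unique up to an additive scalar.

## 4. Conditions that Isolate a Solution

One might try to select a solution by prescribing $r(\phi)$ of its values. This can fail, since the maps $T_n$ need not be one-to-one. We therefore also require that each prescribed value can be raised while the others hardly move. Put $\eta=1/(5s)$.

**Definition (label, frame).** A *label of order* $k$, where $1\le k\le s$, consists of a period $n$, states $i_1,\dots,i_k$, rational numbers $b_1,\dots,b_k$, and positive rational numbers $\ell$ and $B$. A *frame* for this label is a list of solutions $w^0,w^1,\dots,w^k$ such that, for all periods $t$ and all distinct $j,l\in\{1,\dots,k\}$,

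$$\operatorname{sp}(w_t^0)\le B,\qquad w_t^0\le w_t^j\le w_t^0+\ell,\tag{4}$$

$$w_n^0(i_j)=b_j,\qquad w_n^j(i_j)\ge b_j+(1-\eta)\ell,\qquad w_n^l(i_j)\le b_j+\eta\ell .\tag{5}$$

When $k=1$, only the last inequality is omitted. We call $w^0$ the *center* of the frame. A label is *valid* if it has a frame.

**4.1 Lemma.** *Suppose Assumption 1 holds, and let $\varepsilon>0$. Some label of order $r(\phi)$ has a frame whose center is uniformly within $\varepsilon$ of $u^*$.*

**Proof.** The interior of $K$ is dense in $K$. Choose $c^\circ$ and a rational $\ell>0$ such that the cube $\{c:\|c-c^\circ\|\le2\ell\}$ lies in $K$ and within $\varepsilon$ of $0$. By Theorem 3.1(iii), there is a period $n$ for which the map

$$f(c)=\big(U(c)_n(j)-u_n^*(j)\big)_{j\in I}$$

satisfies $\|f(c)-c\|\le\eta\ell/2$ on this cube.

Choose $b\in\mathbb Q^I$ such that $a=b-u_n^*|_I$ is within $\ell/2$ of $c^\circ$. The continuous map $c\mapsto a+c-f(c)$ sends the cube $\{c:\|c-c^\circ\|\le\ell\}$ into itself. By Brouwer's theorem it has a fixed point $c$, and then $f(c)=a$.

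Take the elements of $I$ as the states of the label. Put $w^0=U(c)$ and $w^j=U(c+\ell e_j)$, where $e_j$ is the $j$th unit vector. Then (5) follows from the estimate on $f$. By Theorem 3.1(i), (4) holds for any $B\ge C(\phi)+2\varepsilon$. $\square$

**4.2 Theorem.** *Suppose Assumption 1 holds. Every valid label has order at most $r(\phi)$. For a valid label of order $r(\phi)$, all frames have the same center.*

**Proof.** Consider a frame for a label of order $k$. By (4) and Theorem 3.1(i), we can write $w^j=U(c+\ell h^j)$, where $h^0=0$ and $h^j\in[0,1]^I$. Let $f_j$ be a regular extension of $U(\cdot)_n(i_j)$.

Fix $j\ge1$ and let $q$ be a subgradient of $f_j$ at $c+\ell h^j$. For every $l\ne j$, including $l=0$, condition (5) gives

$$\eta\ell\ \ge\ f_j(c+\ell h^l)-b_j\ \ge\ (1-\eta)\ell+\ell\,q\cdot(h^l-h^j).$$

Thus $q\cdot(h^j-h^l)\ge1-2\eta$. Since $q$ is a probability vector, this implies $q\cdot(1-h^j)\le2\eta$ and $q\cdot h^l\le2\eta$. Adding these inequalities,

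$$q\cdot\Big(1-h^j+\sum_{l\geq1,\ l\ne j}h^l\Big)\le2k\eta<\frac12 .$$

So there is a coordinate $\kappa(j)\in I$ at which $h^j>1/2$ and $h^l<1/2$ for all $l\ne j$. The map $\kappa$ is therefore one-to-one, and $k\le r(\phi)$.

Now let $k=r(\phi)$, so that $\kappa$ is onto $I$. Let $a_j$ be a subgradient of $f_j$ at $c$. For $l\ne j$, condition (5) gives $a_j\cdot h^l\le\eta$, and hence $a_j(\kappa(l))\le2\eta$. Because $\kappa$ is onto,

$$a_j(\kappa(j))\ge1-2(k-1)\eta>\frac12.\tag{6}$$

Suppose a second frame for the same label has center $U(c')$, with $\Delta=\|c'-c\|>0$. After interchanging the frames if necessary, we may assume that $c'-c$ equals $\Delta$ at some coordinate. That coordinate is $\kappa(j)$ for some $j$. By (5) and (6),

$$0=f_j(c')-f_j(c)\ge a_j\cdot(c'-c)\ge\big(2a_j(\kappa(j))-1\big)\Delta>0,$$

which is a contradiction. $\square$

We next pass to finite forecasts. For a label with period $n\le N$, an *$N$-frame* is a list of finite sequences $(w_t^j)_{t\le N+1}$, $0\le j\le k$, satisfying (4), (5) and $w_t^j=T_tw_{t+1}^j$ for $t\le N$. For $t\le N+1$, let $X_t^N$ be the set of vectors $w_t^0$ that occur in $N$-frames. It depends only on the label and on $\phi_1,\dots,\phi_N$.

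**4.3 Lemma.** (i) *A label that is not valid has no $N$-frame for all sufficiently large $N$.*

(ii) *If a label is valid and all its frames have center $u$, then $u_t\in X_t^N$, and for each $t$ the diameter of $X_t^N$ tends to $0$ as $N\to\infty$.*

**Proof.** In an $N$-frame, (1) shows that $b_1-v_n^{t-1}(i_1)$ lies between $\min w_t^0$ and $\max w_t^0$ for $t>n$. Together with (4), this bounds each $w_t^j$ independently of $N$. The equations then bound the vectors with $t\le n$.

Consequently, every sequence of $N$-frames with $N\to\infty$ has a subsequence converging in each period. All the constraints are closed, so the limit is a frame. This proves (i) and the convergence in (ii). Finally, $u_t\in X_t^N$ because frames restrict to $N$-frames. $\square$

## 5. Rolling Horizon Rules with Bounded Regret

For each $k\in\{1,\dots,s\}$, fix an effective enumeration of the labels of order $k$.

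### ROLLING HORIZON ALGORITHM $\mathcal A_k$

Suppose a policy is required for period $m$.

**INITIALIZE:** Set $N=m$.

**ITERATE:** Among the first $N$ labels of order $k$, select the first whose period is at most $N$ and which has an $N$-frame, if there is one. Compute its set $X_{m+1}^N$.

**TERMINATE:** If a label was selected and $\operatorname{diam}X_{m+1}^N\le2^{-m}$, take the lexicographically least $x\in X_{m+1}^N$ and commit to the first policy $d$, in a fixed ordering of $D$, with $\rho_m(d)+P_m(d)x=T_mx$. Otherwise, increase $N$ by one and iterate.

Once a maximizing policy is specified for each equation $w_t^j=T_tw_{t+1}^j$, the conditions on an $N$-frame are linear. The $N$-frames thus form a finite union of polytopes, and each iteration reduces to finitely many linear programs. For rational data, $\mathcal A_k$ can be run on a Turing machine.

The following is our main result.

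**5.1 Theorem.** *Suppose Assumption 1 holds. Then $\mathcal A_{r(\phi)}$ commits in every period, and its strategy has finite regret. In particular, one of $\mathcal A_1,\dots,\mathcal A_s$ succeeds on $\phi$, and a uniformly random choice among them succeeds with probability at least $1/s$.*

**Proof.** By Lemma 4.1, there is a first valid label $\lambda$ of order $r(\phi)$. By Theorem 4.2, its frames have a common center $u\in\mathcal U$. Only finitely many labels precede $\lambda$. By Lemma 4.3(i), there is therefore an $N_0$ such that the algorithm selects $\lambda$ whenever $N\ge N_0$. By Lemma 4.3(ii), it then commits in every period.

For $m\ge N_0$, both $u_{m+1}$ and the chosen vector $x$ lie in a set of diameter at most $2^{-m}$. The chosen policy attains $T_mx$, so its gap relative to $u$ satisfies

$$\|\gamma_m\|\le2\|x-u_{m+1}\|\le2^{1-m}.$$

The finitely many earlier gaps are finite. Lemma 2.2 completes the proof. $\square$

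If a suitable label is supplied, the initial errors disappear.

**5.2 Corollary.** *Suppose Assumption 1 holds, and let $\varepsilon>0$ be rational. There is a label such that the algorithm, run with this label alone and with tolerances $\varepsilon2^{-m}$, commits in every period and has regret at most $C(\phi)+4\varepsilon$. In particular, a computable rational forecast satisfying Assumption 1 has a computable strategy with this regret bound.*

**Proof.** Use the label of Lemma 4.1. Its center is unique by Theorem 4.2 and has spans at most $C(\phi)+2\varepsilon$. The algorithm commits by Lemma 4.3(ii), and the norms of its gaps sum to at most $2\varepsilon$. Apply Lemma 2.2. A label is a finite object, so it can be written into a program. $\square$

**5.3 Corollary.** *Let the period forecasts be random, and either independent or stationary and ergodic. If Assumption 1 holds almost surely, then one fixed $\mathcal A_k$ succeeds almost surely.*

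**Proof.** Put $r(\phi)=0$ when Assumption 1 fails. By Lemmas 2.1 and 4.1 and Theorem 4.2, $r(\phi)$ is the largest order of a valid label, or $0$ if there is none. The forecasts for which a given label has an $N$-frame form a closed set. Hence $r$ is measurable, by Lemma 4.3(i).

Deleting the first period maps the bounded solutions of $\phi$ bijectively onto those of $(\phi_2,\phi_3,\dots)$. By (1), this map is an isometry. Thus $r$ is shift invariant. It is almost surely constant by Kolmogorov's zero-one law or by ergodicity, and Theorem 5.1 applies. $\square$

## 6. Limits of Finite Forecasts

The results of this section apply to arbitrary rules, computable or not. A *randomized rule* is a family of rules $\mathcal R_\omega$, indexed by a probability space $(\Omega,\mu)$, whose response to each finite input is measurable in $\omega$.

**6.1 Theorem.** *For each $s\ge2$ there is a finite set $F$ of rational period forecasts, with $s$ states and two decisions per state, having the following property. For every randomized rule, there is a forecast in $F^\infty$ that satisfies Assumption 1 and on which the rule succeeds with probability at most $1/s$. In particular, any $s-1$ rules all fail on some such forecast.*

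**Proof.** Let $S=\{0,\dots,s-1\}$ and $D_i=\{0,1\}$. For *levels* $k=1,\dots,s-1$ and signs $\sigma=\pm1$, the set $F$ contains the following periods. We write $\sigma^+=\max(\sigma,0)$.

- *Idle.* The state does not change, and rewards are zero.
- *Fork$(k)$.* Rewards are zero. From a state $i\le k$, decision $0$ leads to state $0$, and decision $1$ leads to $0$ or $k$ with equal probabilities. States above $k$ do not change.
- *Payout$(k,\sigma)$.* The state does not change. The reward is $-\sigma^+/2$ in states below $k$, is $\sigma-\sigma^+/2$ in state $k$, and is zero above $k$.

*The forecast.* We build a random forecast using fair coins independent of $\omega$. Begin with Fork$(s-1),\dots,$ Fork$(1)$. At each later step, let $t_k$ be the period of the latest Fork$(k)$. Let $E_k$ be the set of $\omega$ for which $\mathcal R_\omega$ commits in all periods up to $t_k$ using only the data built so far.

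If $\mu(E_k)\le k/s$ for every $k$, append an idle period. Otherwise, *select* the largest $k$ with $\mu(E_k)>k/s$, toss fresh coins $\sigma_1,\dots,\sigma_k$, and append

$$\text{Payout}(1,\sigma_1),\dots,\text{Payout}(k,\sigma_k),\ \text{Fork}(k),\dots,\text{Fork}(1).$$

*A bounded solution.* At the start of period $t$, call level $k$ *open* if it has had a fork that has not yet been followed by its payout. Let $\sigma_k(t)$ be the sign of that payout. Put $\sigma_k(t)=0$ if the level is not open, if the payout never comes, or if $k=0$. Define

$$u_t(i)=\sigma_i(t)-\frac12\sum_{k\ge i}\sigma_k(t)^+ .$$

The equation $u_t=T_tu_{t+1}$ is immediate in idle and payout periods. Suppose period $t$ is Fork$(k)$. No level up to $k$ is open at its start, so $u_t$ takes a common value $a$ on the states $i\le k$. With $\sigma=\sigma_k(t+1)$, decisions $0$ and $1$ in these states are worth

$$a-\sigma^+/2\qquad\text{and}\qquad a+\sigma/2-\sigma^+/2 .$$

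Their maximum is $a$, and values above $k$ do not change. Hence $u$ is a bounded solution, and Assumption 1 holds by Lemma 2.1. When $\sigma=\pm1$, one decision has gap $1/2$, and the sign determines which.

*The cost of committing early.* Start in state $0$. Under every strategy, the probability $M_k$ of being in $\{0,\dots,k\}$ is always at least $2^{-(s-1-k)}$. Indeed, $M_k$ changes only at a Fork$(l)$ with $l>k$, after which $M_k\ge M_l/2$.

At Fork$(k)$, one of the two decisions is used on at least half of this probability. Therefore at least one of the two payout signs produces an expected gap of at least $2^{-s}$ at that fork.

Let $L$ be the set of $\omega$ for which there are infinitely many steps at which a level $k$ is selected and $\omega\in E_k$. Fix $\omega$. At each such step, the policies of $\mathcal R_\omega$ through period $t_k$ are determined before $\sigma_k$ is tossed. With conditional probability at least $1/2$, the expected gap in period $t_k$ is then at least $2^{-s}$. Different steps concern different forks.

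Lévy's conditional Borel–Cantelli lemma states that adapted events almost surely occur infinitely often on the set where their conditional probabilities have infinite sum. With Lemma 2.2, it shows that for almost all coin sequences, $\omega\in L$ implies that $\mathcal R_\omega$ fails. By Fubini's theorem, we can fix a coin sequence for which $\mathcal R_\omega$ fails for $\mu$-almost every $\omega\in L$.

*The probability of success.* For this forecast, let $W$ be the set of $\omega$ for which $\mathcal R_\omega$ commits in every period. Then $L\subseteq W$. Let $k^*$ be the largest level selected infinitely often, or $0$ if there is none. The reverse Fatou lemma gives

$$\mu(L)\ge k^*/s .$$

We also claim that $\mu(W)\le(k^*+1)/s$. This is trivial if $k^*=s-1$. Otherwise, levels above $k^*$ are eventually never selected. From then on $t_{k^*+1}$ is constant, and the sets $E_{k^*+1}$ have measure at most $(k^*+1)/s$. They increase to a set containing $W$, which proves the claim.

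The probability of success is therefore at most $\mu(W)-\mu(L)\le1/s$. For the last assertion, apply this bound to a uniform choice among $s-1$ rules. $\square$

We next show that Assumption 1 cannot be replaced by a growth condition, even if a strategy of finite regret is known to exist.

**6.2 Theorem.** *Let $g$ be a non-decreasing unbounded function from the positive integers to the positive integers. For every countable family of rules, there is a rational three-state forecast with rewards in $[-1,1]$ such that:*

(i) *$\operatorname{sp}(v_m^N)\le g(m)$ for all $m\le N$;*

(ii) *some strategy has regret at most $1$;*

(iii) *no rule in the family succeeds.*

*If $g$ is computable, there is a computable forecast satisfying (i) and (ii) on which every computable strategy has infinite regret.*

**Proof.** The states are $1,2,3$. State $1$ has decisions $+$ and $-$, and the others have one decision each. Describe a value vector, up to an additive scalar, by

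$$x=v(1)-v(2),\qquad h=v(3)-\tfrac12\big(v(1)+v(2)\big).$$

The forecast is divided into stages. Stage $0$ consists of idle periods, and stage $t\ge1$ begins with two periods of zero reward.

In the first, with $\epsilon_t=1/(12t)$, the transition rows are

$$\big(\tfrac34,\tfrac14,0\big),\qquad\big(\tfrac14,\tfrac34,0\big),\qquad\big(\tfrac{1-\epsilon_t}2,\tfrac{1-\epsilon_t}2,\epsilon_t\big).$$

After this period, state $1$ has probability at least $1/4$.

In the second, the *choice period*, state $1$ moves to $1$ under $+$ and to $2$ under $-$. State $2$ has row $(\frac14,\frac14,\frac12)$, and state $3$ stays fixed.

If the value vector after these two periods has coordinates $(x_t,h_t)$, then the one before them has coordinates

$$x_{t-1}=\frac{|x_t|-h_t}4,\qquad h_{t-1}=\frac{\epsilon_t(3h_t-|x_t|)}4 .\tag{7}$$

The optimal choice is the sign of $x_t$, and the other choice has gap $|x_t|$.

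*Pulses.* Given stages $n\le t$ and signs $\sigma_n,\dots,\sigma_t$, start from $(x_{n-1},h_{n-1})=(0,1)$ and define, for $n\le j\le t$,

$$h_j=\frac{2h_{j-1}}{\epsilon_j}+2x_{j-1},\qquad x_j=\sigma_j\Big(\frac{2h_{j-1}}{\epsilon_j}+6x_{j-1}\Big).\tag{8}$$

Suppose $h_{j-1}>0$ and $|x_{j-1}|\le2h_{j-1}$, and put $a=2h_{j-1}/\epsilon_j$. Then $h_j\ge5a/6$ and $a/2\le\sigma_jx_j\le3a/2$. By induction, $h_j>0$, $|x_j|\le2h_j$, and $x_j$ has sign $\sigma_j$. Hence (8) inverts (7). Note that $|x_n|=24n$.

Let $w$ be the vector with coordinates $(x_t,h_t)$ and $w(2)=0$, and let $M=\lceil\|w\|\rceil$. An *$(n,t)$-pulse* consists of $M$ periods with reward vector $w/M$, followed by $M$ periods with reward vector $-w/M$. The state does not change during a pulse. Stage $t$ will contain at most one pulse, placed after its choice period and followed by idle periods.

A completed pulse pays zero. For a horizon inside a pulse, the objective is therefore a terminal reward $\theta w$ with $0\le\theta\le1$. For all other horizons it is zero. This has two consequences.

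(a) A strategy that chooses $\sigma_n,\dots,\sigma_t$ in stages $n,\dots,t$ is optimal for this objective from the start of stage $n$. There the value vector has span $\theta$. The strategy thus falls short by at most $1$ at every horizon in the pulse.

(b) A strategy that chooses $-\sigma_n$ in stage $n$ falls short by at least $24n/4=6n$ at the middle of the pulse.

*The forecast.* List the rules as $\mathcal R_1,\mathcal R_2,\dots$, each appearing infinitely often. We assign signs to stages permanently as the construction proceeds. After the choice period of stage $t$, let $n_1<n_2<\cdots$ be the positive integers that have no sign yet. Say that $e$ *needs attention* if it has not been served, $n_e\le t$, and $\mathcal R_e$ commits in the choice period of stage $n_e$ using the data built so far.

If some $e$ needs attention, serve the least one, as follows. Give stage $n_e$ the sign opposite to the choice of $\mathcal R_e$. Give the sign $+$ to all other unsigned stages between $n_e$ and $t$, inclusive. Then append the $(n_e,t)$-pulse for these signs.

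By (a), a strategy following all signs that are ever assigned has regret at most $1$. This proves (ii).

Each index is served at most once, and $n_e$ changes only when an index at most $e$ is served. So $n_e$ is eventually constant. If $\mathcal R_e$ commits in every period, it follows that $e$ is served at some stage. By (b), the regret of $\mathcal R_e$ is then at least $6e$. Each rule has arbitrarily large indices, which proves (iii).

*Growth of relative values.* Let $B_t\ge1$ bound the spans of the finitely many vectors $(x_t,h_t)$ that (8) can produce with $n\le t$. This number can be computed in advance.

For a horizon inside a later $(n,t')$-pulse, the value vector at the end of stage $t$ has span at most $B_t$ if $n\le t$. If $n>t$, its span is at most $1$, because periods of zero reward and completed pulses do not increase spans. Any part of the pulse in stage $t$ adds at most $B_t$. Hence $\operatorname{sp}(v_m^N)\le2B_t$ throughout stage $t$, and $\operatorname{sp}(v_m^N)\le1$ in stage $0$. We obtain (i) by prolonging the idle part of stage $t-1$ until $g$ has reached $2B_t$.

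For the final assertion, regard each Turing machine as a rule that commits in period $m$ once $N$ exceeds its running time on input $m$, provided its output is a policy. For this family and computable $g$, the construction is effective. $\square$

## 7. Application to Equipment Replacement

Let the state be the condition of a machine, with arbitrary time-varying rewards and deterioration probabilities. In every state the machine may be *replaced*, and the law of the next state then depends only on the period.

**7.1 Theorem.** *Suppose $|\rho_n(i,k)|\le b$ for all $n,i,k$. Suppose also that, from every period and state and under every strategy, the expected number of periods up to and including the next replacement is at most $L$. Then $C(\phi)\le2bL$, and one of $\mathcal A_1,\dots,\mathcal A_s$ succeeds.*

**Proof.** An owner in state $j$ can simulate an optimal finite horizon strategy from state $i$, replacing in every period up to the first simulated replacement. Thereafter the owner follows that strategy. The expected rewards differ by at most $2bL$. Randomization does not improve the optimal value, so $v_n^N(j)\ge v_n^N(i)-2bL$. Now apply Theorem 5.1. $\square$

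For the example of section 1, the dimension can be found explicitly. Let $0\le c_n\le\bar c$. In state $0$ the firm must buy, and in state $1$ it owns a machine that is one period old. Writing $\delta_n=u_n(1)-u_n(0)$, solutions correspond, up to an additive scalar, to sequences satisfying

$$\delta_n=\max(0,\ c_n-\delta_{n+1}).\tag{9}$$

All such sequences lie in $[0,\bar c]$. Put $A_N=\sum_{n=1}^N(-1)^{n-1}c_n$.

**7.2 Theorem.** *In the two-period machine problem with $0\le c_n\le\bar c$, we have $r(\phi)=2$ if and only if*

$$\limsup_{N\to\infty}A_{2N}<\liminf_{N\to\infty}A_{2N+1}.$$

*In that case, never replacing early has finite regret.*

**Proof.** Let $x$ lie strictly between the two limits. For large $N$, the numbers $\delta_{N+1}=(-1)^N(x-A_N)$ are positive and satisfy $\delta_N+\delta_{N+1}=c_N$. They extend backward to a solution of (9). Different $x$ give different solutions, so $r(\phi)=2$. Keeping a usable machine has zero gap whenever $\delta_n>0$. The last assertion therefore follows from Lemma 2.2.

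Conversely, let $\delta$ and $\delta'$ be distinct solutions of (9). The numbers $\Delta_n=|\delta_n-\delta'_n|$ are non-decreasing and have a limit $\Delta>0$. Let $z_n=(\delta_n+\delta'_n)/2$, so that $z_n\ge\Delta_n/2$. Once $\Delta_n>0$, equation (9) gives

$$\max(\delta_n,\delta_n')=c_n-\min(\delta_{n+1},\delta'_{n+1}),$$

that is,

$$z_n+z_{n+1}=c_n+\tfrac12(\Delta_{n+1}-\Delta_n).$$

Hence $A_N+(-1)^Nz_{N+1}$ has absolutely summable increments and converges to some $x$. It follows that $\limsup A_{2N}\le x-\Delta/2$ and $\liminf A_{2N+1}\ge x+\Delta/2$. $\square$

When $r(\phi)=1$, equation (9) has a unique solution. By compactness, the backward recursions started from $\delta_{N+1}=0$ and $\delta_{N+1}=\bar c$ converge to it, and by monotonicity they bracket it. In period $m$, the firm can extend the forecast until the two values of $\delta_{m+1}$ differ by at most $2^{-m}$, and then act on either. This is the bracketing idea of Cheevaprawatdomrong et al. (2007), and by Lemma 2.2 it has finite regret.

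Thus, for every bounded sequence of non-negative prices, either bracketing or never replacing early has finite regret. Section 1 showed that no single rule does so for all such sequences.

## REFERENCES

1. Akian, M. and Gaubert, S., *Spectral theorem for convex monotone homogeneous maps, and ergodic control*, Nonlinear Analysis **52** (2003), 637–679.
2. Bean, J. C., Hopp, W. J. and Duenyas, I., *A stopping rule for forecasting horizons in nonhomogeneous Markov decision processes*, Operations Research **40** (1992), 1188–1199.
3. Bès, C. and Lasserre, J. B., *An on-line procedure in discounted infinite-horizon stochastic optimal control*, Journal of Optimization Theory and Applications **50** (1986), 61–67.
4. Blackwell, D., *Finite non-homogeneous chains*, Annals of Mathematics **46** (1945), 594–599.
5. Cheevaprawatdomrong, T., Schochetman, I. E., Smith, R. L. and Garcia, A., *Solution and forecast horizons for infinite-horizon nonhomogeneous Markov decision processes*, Mathematics of Operations Research **32** (2007), 51–72.
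6. Gale, D., *On optimal development in a multi-sector economy*, Review of Economic Studies **34** (1967), 1–18.
7. Hopp, W. J., Bean, J. C. and Smith, R. L., *A new optimality criterion for nonhomogeneous Markov decision processes*, Operations Research **35** (1987), 875–883.
8. Lortz, T. D., Dolinskaya, I. S., Ghate, A. and Smith, R. L., *Solvability in infinite horizon optimization*, Operations Research Letters **43** (2015), 498–503.
9. Pitt, L., *Probabilistic inductive inference*, Journal of the ACM **36** (1989), 383–433.
10. Schochetman, I. E. and Smith, R. L., *Existence and discovery of average optimal solutions in deterministic infinite horizon optimization*, Mathematics of Operations Research **23** (1998), 416–432.
11. Schweitzer, P. J. and Federgruen, A., *The functional equations of undiscounted Markov renewal programming*, Mathematics of Operations Research **3** (1978), 308–321.
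12. Soare, R. I., *Recursively Enumerable Sets and Degrees*, Springer, Berlin, 1987.
13. Wachs, A. O., Schochetman, I. E. and Smith, R. L., *Average optimality in nonhomogeneous infinite horizon Markov decision processes*, Mathematics of Operations Research **36** (2011), 147–164.
14. Ziegler, M., *Real computation with least discrete advice*, Annals of Pure and Applied Logic **163** (2012), 1108–1139; arXiv:0811.3782.
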